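\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\def\convd{\stackrel{\cal D}{\rightarrow}}
\def\ex{{\rm E}}
\def\Var{{\rm Var}}
\def\Lim{\mathop{\rm Lim}}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\C{\mathcal C}
\def\X{\mathbf X}
\def\Y{\mathbf Y}
\def\K{\mathbf K}
\def\qed{\hfill$\Box$}

\begin{document}

\title{Efficient Multivariate Uniform Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smallest asymptotic variance for kernel density estimation in the uniform deconvolution model, in every dimension. From dimension two onwards the model has an infinite dimensional family of inversion formulas. Choosing among them by least squares gives an estimator with the same leading bias as the bivariate estimator of Bene\v{s}ov\'a, Van Es and Tegelaar, and with an asymptotic variance that is never larger and can be smaller by an arbitrary factor. For positive densities the two variances agree everywhere only if the coordinates are independent. Matching lower bounds over all estimators are proved. They give the exact local minimax constants for the length of equal tailed confidence intervals and for the mean integrated squared error.
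\end{abstract}

\section{Introduction}

It is useful to start in dimension one. There one observes independent copies of $X=Y+Z$, where $Y$ has an unknown density $f$ and distribution function $F$, and $Z$ is Uniform$[0,1)$ and independent of $Y$. Since the characteristic function of $Z$ has zeros, {\em Fourier methods} have to be modified. See Hall and Meister (2007), Feuerverger, Kim and Sun (2008), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021), where minimax rates are obtained up to constants.

A second approach is to smooth the {\em nonparametric maximum likelihood estimator}, see Groeneboom and Jongbloed (2003, 2025). A third is {\em inversion}: Van Es (2011) combines two explicit formulas that express $f$ in the density of $X$. With kernel $w$ and bandwidth $h$, both lead to the asymptotic variance $F(x)(1-F(x))\int w'^2/(nh^3)$. If $f$ is concentrated on $[0,1]$ the model is a current status model, and for univariate current status data sharp minimax results are due to Efromovich (2021, 2022).

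\bigskip

In {\em multivariate uniform deconvolution} we observe independent copies $\X_1,\ldots,\X_n$ of $\X=\Y+\mathbf Z$. Here $\Y=(Y_1,\ldots,Y_d)$ has density $f$, and $\mathbf Z$ is uniform on $[0,1)^d$ and independent of $\Y$. The observations have the continuous density
\begin{equation}\label{conv}
g(x)=\Pr(x_i-1<Y_i\le x_i,\ i=1,\ldots,d).
\end{equation}
The closest earlier work is Bene\v{s}ov\'a, Van Es and Tegelaar (2011), referred to below as BET. For $d=2$ they derive one inversion formula for each quadrant at $x$, and they estimate the best convex combination of the four resulting kernel estimators. By their Theorem 4.1 this estimator has the usual bias of order $h^2$ and is asymptotically normal with variance
\begin{equation}\label{BET}
\frac{H(x)}{nh^6}\int w_1'^2\int w_2'^2,\qquad
\frac1H=\frac1{F^{--}}+\frac1{F^{-+}}+\frac1{F^{+-}}+\frac1{F^{++}},
\end{equation}
where the $F^{\pm\pm}(x)$ are the quadrant probabilities and $w_1(u_1)w_2(u_2)$ is the kernel. We know of no later improvement of (\ref{BET}), and of no sharp lower bound for $d\ge2$.

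The purpose of this paper is to show that (\ref{BET}) is in general not optimal, and to find the optimum. For $d=2$ the factor $H(x)$ has to be replaced by
$$
V(x)=\inf_{a,b}\ \ex\Big(I\{\Y\le x\}-a(\lceil Y_1-x_1\rceil)-b(\lceil Y_2-x_2\rceil)\Big)^2,
$$
the residual variance of an additive regression. The infimum is over bounded sequences $a$ and $b$. We construct an estimator that attains $V(x)$, and its analogue for every $d$, without any boundedness or tail condition on $f$. We then prove that no estimator does better in the local minimax sense.

Several tools are borrowed. Projection on a space of sums determines the efficiency bound when a bivariate distribution has known marginals, see Bickel, Ritov and Wellner (1991). Peng and Schick (2005) estimate corrections of this kind by least squares. The use of a small pilot sample goes back to Bickel (1982). The result on confidence intervals uses the modulus of continuity method of Donoho and Liu (1991) and Donoho (1994). The result on integrated error follows Pinsker (1980), in the local form of Golubev (1991), with the van Trees inequality as in Gill and Levit (1995).

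\bigskip

Chapter \ref{inversion} describes the inversion formulas. In Chapter \ref{estimation} we study the corresponding estimators and compare $V$ with $H$. The main theorem, on the estimator with estimated weights, is in Chapter \ref{final}. Its optimality is the subject of Chapter \ref{optimal}. Two examples follow in Chapter \ref{examples}, and the proofs are collected in Chapter \ref{proofs}.

\section{Inversion formulas}\label{inversion}

Write $D=\partial^d/\partial x_1\cdots\partial x_d$. The letter $e$ always denotes an element of $\{0,1\}^d$, and $(-1)^e=(-1)^{e_1+\cdots+e_d}$. Inequalities between vectors, and $\lceil\cdot\rceil$, are taken coordinatewise. The $L^2$ norm is $\|\cdot\|$. For arrays indexed by $\Z^d$ define
$$
\Delta c(k)=\sum_e(-1)^ec(k+e),\qquad \nabla b(k)=\sum_e(-1)^eb(k-e).
$$
If $b$ has finite support then
\begin{equation}\label{parts}
\sum_kc(k)\nabla b(k)=\sum_m\Delta c(m)\,b(m).
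\end{equation}
Let $\C$ be the set of bounded arrays $c$ with $\Delta c=I_{\{0\}}$.

\begin{lem}\label{invlem}
For a bounded array $c$ and a point $x$ the following are equivalent.
\begin{itemize}
\item[(i)] $c\in\C$.
\item[(ii)] $c(k)=I\{k\le0\}-a_1(k)-\cdots-a_d(k)$, where $a_i$ is bounded and does not depend on $k_i$.
\item[(iii)] $f(x)=\sum_kc(k)\,Dg(x+k)$ for every density $f\in C_c^\infty(\R^d)$.
\end{itemize}
\end{lem}

For $d=1$ the only freedom in (ii) is a constant. For $d\ge2$ there are infinitely many free parameters, and we arrange them in finite dimensional families. For an integer $M\ge1$ put
$$
B_M=\{1-M,\ldots,M\}^d,\qquad B_M^\circ=\{1-M,\ldots,M-1\}^d,
$$
and let $\pi_M$ send a point of $\Z^d$ to the nearest point of $B_M$. If $m_i\ge M$ or $m_i\le-M$, then a unit step upwards in direction $i$ does not change $\pi_M(m)$. So for every array $c$ on $B_M$,
\begin{equation}\label{clamp}
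\Delta(c\circ\pi_M)=\Delta c\ \mbox{ on }B_M^\circ,\qquad \Delta(c\circ\pi_M)=0\ \mbox{ elsewhere}.
\end{equation}
Define the increasing sequence of compact convex sets
$$
\C_M=\{c\in\C:\ c=c\circ\pi_M,\ \|c\|_\infty\le M\}.
$$
The set $\C_1$ contains the $2^d$ orthant arrays $c^e(k)=(-1)^eI\{\pi_1(k)=e\}$ and their convex combinations. For $d=2$ these are the formulas used by BET.

\section{Density estimators with fixed weights}\label{estimation}

The kernel need not be positive or of product form.

\medskip

\noindent{\bf Condition $W$}

{\em The function $w$ has bounded support and integral one. Moreover $w(u)=\int_{v\le u}Dw(v)dv$ for a bounded function $Dw$ with bounded support.}

\medskip

\noindent The kernels of BET satisfy this condition, with $\|Dw\|^2=\int w_1'^2\int w_2'^2$. Put $w_h(u)=h^{-d}w(u/h)$. We always take $h$ so small that the supports of $w_h$ and $Dw_h$ lie in $(-\frac12,\frac12)^d$. Inserting a kernel estimator of $g$ in Lemma \ref{invlem} gives, for $c\in\C$,
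$$
f_{nh}^{(c)}(x)=\frac1n\sum_{j=1}^nU_c(\X_j),\qquad
U_c(z)=\frac1{h^{2d}}\sum_kc(k)\,(Dw)\Big(\frac{x+k-z}h\Big).
$$
At most one term of the last sum is nonzero.

By (\ref{conv}) the numbers $p_x(k)=g(x+k)$, $k\in\Z^d$, form the distribution of $\K=\lceil\Y-x\rceil$. We write
$$
p_{xh}=\frac1{\|Dw\|^2}\int Dw(v)^2\,p_{x-hv}\,dv,\qquad Q(p,c)=\sum_kp(k)c(k)^2.
$$

\begin{thm}\label{fixed}
Let $w$ satisfy Condition $W$, let $f$ be any density and let $c\in\C$. Then $\ex f_{nh}^{(c)}(x)=w_h*f(x)$ and
\begin{equation}\label{varfixed}
nh^{3d}\,\Var f_{nh}^{(c)}(x)=\|Dw\|^2Q(p_{xh},c)-h^{3d}(w_h*f(x))^2.
\end{equation}
As $h\to0$ the right hand side tends to $\|Dw\|^2Q(p_x,c)$.
\end{thm}

All these estimators have the same expectation, so the quantity of interest is
\begin{equation}\label{V}
V(x)=\inf_{c\in\C}Q(p_x,c).
\end{equation}
Let $V_M(x)$ be the minimum over $\C_M$. Let $F^e(x)=\Pr(\pi_1(\K)=e)$ be the orthant probabilities, and put $H(x)=(\sum_e1/F^e(x))^{-1}$, read as zero if some $F^e(x)$ vanishes. The vector $\K$ without its $i$th coordinate is denoted by $\K_{-i}$.

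\begin{lem}\label{compare}
\begin{itemize}
\item[(i)] We have $H=V_1\ge V_2\ge\cdots$ and $V_M(x)\to V(x)$. Furthermore $V(x)\ge(\sum_e1/p_x(e))^{-1}$.
\item[(ii)] Suppose that $H(x)>0$. Then $V(x)=H(x)$ if and only if, for each $i$, the probability $\Pr(K_i\le0\mid\K_{-i})$ depends only on the indicators $I\{K_j\le0\}$, $j\ne i$.
\item[(iii)] Suppose that $f>0$ almost everywhere. Then $V=H$ on $\R^d$ if and only if $Y_1,\ldots,Y_d$ are independent.
\end{itemize}
\end{lem}

By (ii) we also have $V=H$ if $d=1$, and if $f$ is concentrated on the unit cube. The latter case corresponds to the quadrant censoring problem discussed by BET.

\section{The estimator with least squares weights}\label{final}

Let $h\to0$ and $nh^d\to\infty$. For large $n$ put
$$
M_n=\lceil\log\min(nh^d,1/h)\rceil,\qquad n_0=\lceil n/M_n\rceil .
$$
The first $n_0=o(n)$ observations form a pilot sample, from which we compute
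$$
\hat p(k)=\frac1{n_0h^d\|Dw\|^2}\sum_{j=1}^{n_0}(Dw)\Big(\frac{x+k-\X_j}h\Big)^2 .
$$
If $|x|_\infty\le M_n$, let $\hat c$ minimize $Q(\hat p,c)$ over $\C_{M_n}$. This is a finite convex quadratic program. Among the minimizers we take the one of least Euclidean norm on $B_{M_n}$, which is measurable in $x$ and the data. If $|x|_\infty>M_n$, let $\hat c=c^e$ with $e_i=I\{x_i>0\}$. This second rule matters only for the integrated error. Our estimator is
\begin{equation}\label{estimator}
\hat f_{nh}(x)=\frac1{n-n_0}\sum_{j=n_0+1}^nU_{\hat c}(\X_j).
\end{equation}

\begin{thm}\label{main}
Let $w$ satisfy Condition $W$, let $f$ be any density on $\R^d$ and let $x\in\R^d$. Put $\sigma(x)^2=V(x)\|Dw\|^2$, and let $n\to\infty$, $h\to0$, $nh^d\to\infty$.
\begin{itemize}
\item[(i)] We have $\ex\hat f_{nh}(x)=w_h*f(x)$ exactly. In particular, if $\int u\,w(u)du=0$ and $f$ is $C^2$ near $x$, then
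$$
\ex\hat f_{nh}(x)=f(x)+\frac{h^2}2\sum_{i,j}\frac{\partial^2f(x)}{\partial x_i\partial x_j}\int u_iu_jw(u)du+o(h^2).
$$
\item[(ii)] We have $\limsup nh^{3d}\,\Var\hat f_{nh}(x)\le\sigma(x)^2$.
\item[(iii)] Suppose that $d\le2$, or else that
\begin{equation}\label{regular}
\Pr\big({\rm dist}(Y_i-x_i,\Z)\le t\big)=O(t)\quad\mbox{as }t\downarrow0,\quad i=1,\ldots,d.
\end{equation}
Then $nh^{3d}\,\Var\hat f_{nh}(x)\to\sigma(x)^2$ and
$$
\sqrt{nh^{3d}}\,\big(\hat f_{nh}(x)-\ex\hat f_{nh}(x)\big)\convd N(0,\sigma(x)^2).
$$
Moreover $Q(\hat p,\hat c)\to V(x)$ in probability.
\end{itemize}
\end{thm}

\begin{rem}{\rm
For $d=2$ this gives the three conclusions of Theorem 4.1 of BET with $V$ in place of $H$. The density need not be bounded or vanish at infinity, and no second bandwidth is used. Their estimated weights are justified for $h\gg n^{-1/6}$, and ours for $h\gg n^{-1/2}$. The condition $nh^d\to\infty$ cannot be dropped. The number of nonzero terms in (\ref{estimator}) is dominated by a binomial variable with mean $O(nh^d)$, so without it there is no nondegenerate normal limit.}
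\end{rem}

\begin{rem}{\rm
Whatever $f$ is, (\ref{regular}) holds for almost every $x$, by the Lebesgue differentiation theorem applied to the densities of $Y_i$ modulo one. If these densities are bounded it holds for every $x$. At the remaining points, for $d\ge3$, we claim only (i) and (ii).}
\end{rem}

\section{Optimality among all estimators}\label{optimal}

In this chapter we fix a density $f_0$, and $V$ is computed from $f_0$. Suprema are over probability densities $f$ in a neighborhood of $f_0$ of radius $\delta$. Infima are over all estimators $T_n$, which may depend on $f_0$. We write $\Lim a_n(\delta)=a$ if both $\liminf_na_n(\delta)$ and $\limsup_na_n(\delta)$ tend to $a$ as $\delta\downarrow0$.

The first result says that the variance in Theorem \ref{main} cannot be lowered, for any kernel.

\begin{thm}\label{efficient}
Let $w$ satisfy Condition $W$, and let $h\to0$ and $nh^{3d}\to\infty$. For every $f_0$ and $x$,
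$$
\Lim\ nh^{3d}\inf_{T_n}\sup_{\|f-f_0\|_1\le\delta}\ex_f\big(T_n-w_h*f(x)\big)^2=V(x)\|Dw\|^2,
$$
and this value is attained by $T_n=\hat f_{nh}(x)$.
\end{thm}

Next we take $f(x)$ itself as the target, assuming smoothness only near $x$. Let $s\ge1$ be an integer and let $N$ be a closed ball around $x$ with radius in $(0,1)$. For $\psi\in C^s(N)$ put
$$
[\psi]_N=\sup_{y\in N}\sup_{|v|=1}|\partial_v^s\psi(y)|,
$$
where $\partial_v$ is the derivative in direction $v$. Let $\mathcal F_\delta$ be the set of densities that are $C^s$ on $N$ and satisfy $[f]_N\le L$ and $\|f-f_0\|_1\le\delta$. For $0<\alpha<\frac12$ let $\ell_n(\delta)$ be the infimum of all $\ell$ for which some estimator satisfies
$$
\sup_{f\in\mathcal F_\delta}\Pr\nolimits_f(T_n-f(x)>\ell)\le\alpha,\qquad
\sup_{f\in\mathcal F_\delta}\Pr\nolimits_f(f(x)-T_n>\ell)\le\alpha .
$$
Thus $\ell_n(\delta)$ is the optimal half length of a fixed length, equal tailed confidence interval of level $1-2\alpha$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$ be the standard normal quantile, and put
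$$
\kappa=\kappa(s,d)=\sup\{D\Psi(0):\ \Psi\in C_c^\infty(\R^d),\ \|\Psi\|\le1,\ [D\Psi]_{\R^d}\le1\}.
$$

\begin{thm}\label{interval}
We have $0<\kappa<\infty$. If $f_0$ is $C^s$ on $N$ and $[f_0]_N<L$, then
$$
\Lim\ n^{s/(2s+3d)}\ell_n(\delta)=\kappa\,L^{3d/(2s+3d)}\big(z_\alpha^2V(x)\big)^{s/(2s+3d)}.
$$
Intervals centered at $\hat f_{nh}(x)$ come arbitrarily close to this constant, for suitable $w$ and $h$ proportional to $n^{-1/(2s+3d)}$.
\end{thm}

For the mean integrated squared error the constant has a closed form. Let $s>0$ be real. Write $\phi_u(\omega)=\int\exp(i\omega\cdot y)u(y)dy$ and
$$
\|u\|_s^2=(2\pi)^{-d}\int|\omega|^{2s}|\phi_u(\omega)|^2d\omega,\qquad \Pi(y)=\prod_{i=1}^d(1+|y_i|).
$$
For $L>0$ let $\mathcal S_\delta$ be the set of densities with $\|f-f_0\|_s\le L$ and $\int\Pi|f-f_0|\le\delta$.

\begin{thm}\label{pinsker}
Suppose that $\|f_0\|_s<\infty$ and $\int\Pi f_0<\infty$. Then $\mathcal V=\int V(x)dx$ is positive and finite, and
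$$
\Lim\ n^{2s/(2s+3d)}\inf_{T_n}\sup_{f\in\mathcal S_\delta}\ex_f\|T_n-f\|^2=\mathcal P(\mathcal V,L),
$$
where
$$
\mathcal P(\mathcal V,L)=\Big(\frac{s\,\tau_d\,\mathcal V}{s+3d}\Big)^{\frac{2s}{2s+3d}}\Big(\frac{(2s+3d)L^2}{3d}\Big)^{\frac{3d}{2s+3d}},\qquad
\tau_d=\frac{\Gamma(3/2)^d}{(2\pi)^d\,\Gamma(1+3d/2)} .
$$
The estimator $\hat f_{nh}$ comes arbitrarily close to this constant, for suitable $w$ and $h=n^{-1/(2s+3d)}$.
\end{thm}

\begin{rem}{\rm
For $d=s=2$, Theorem \ref{interval} shows that the error rate $n^{-1/5}$ of BET is optimal, so that only the constant could be improved.}
\end{rem}

\begin{rem}{\rm
The weights $\hat c$ use no knowledge of $f$. The kernels and bandwidths in the last two theorems do depend on $s$, $L$, and $V(x)$ or $\mathcal V$. We do not treat their data driven choice. Note also that the neighborhoods do not regard the support of $f$ as known.}
\end{rem}

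\section{Examples}\label{examples}

\begin{exam}{\rm
Let $\Y$ be bivariate normal with nonzero correlation. Then $\Pr(Y_2\le x_2\mid Y_1=y)$ is strictly monotone in $y$, so $\Pr(K_2\le0\mid K_1=i)$ is strictly monotone in $i$. By Lemma \ref{compare} we have $V(x)<H(x)$ at every point of the plane.}
\end{exam}

\begin{exam}{\rm
The ratio $V/H$ can be arbitrarily small. Let $d=2$, $x=0$, $0<r<1$ and $S=\{(-1,0),(0,2),(2,1),(1,-1)\}$. Take a smooth density, positive on $(-2,2)^2$ and zero elsewhere, with
$$
p_0(k)=\frac r4\,I\{k\in S\}+\frac{1-r}{16},\qquad k\in B_2 .
$$
Each quadrant has probability $1/4$, so $H(0)=1/16$. Let $\varepsilon(i)=1$ for $i\le0$ and $\varepsilon(i)=-1$ for $i>0$. Let $u(i)=-1$ for $i\in\{0,1\}$ and $u(i)=1$ otherwise. The array
$$
c(i,j)=\frac14\Big(\varepsilon(i)\varepsilon(j)-\frac r{1+r}\,(u(i)-u(j))\Big)
$$
belongs to $\C$. On $S$ we have $\varepsilon(i)\varepsilon(j)=u(i)=-u(j)$, and it follows that all row and column sums of $p_0c$ vanish. So $c$ is orthogonal in $L^2(p_0)$ to the additive arrays, and hence optimal. This gives
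$$
\frac{V(0)}{H(0)}=4\sum_{i,j}p_0(i,j)c(i,j)\varepsilon(i)\varepsilon(j)=1-\frac{2r^2}{1+r},
$$
which tends to zero as $r\to1$. For $r=0.9$ the estimator (\ref{estimator}) needs, asymptotically, less than $15\%$ of the observations that the estimator of BET needs for the same bias and variance.}
\end{exam}

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{invlem}}

By (\ref{conv}) we have $Dg(x+k)=\nabla b(k)$ with $b(m)=f(x+m)$. So by (\ref{parts}) the sum in (iii) equals $\sum_m\Delta c(m)f(x+m)$. This shows that (i) implies (iii). Densities concentrated near a single point $x+m$ give the converse.

The array $c^0(k)=I\{k\le0\}$ is in $\C$, and $\Delta$ annihilates every array that does not depend on one of the coordinates. So (ii) implies (i). Conversely, let $c\in\C$ and $a=c^0-c$. Up to sign, $\sum_e(-1)^ea(e_1k_1,\ldots,e_dk_d)$ is the sum of $\Delta a$ over a box, so it vanishes. Solving for the term with $e=(1,\ldots,1)$ expresses $a(k)$ as a sum of bounded arrays, each of which does not depend on some coordinate.\qed

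\subsection{Proof of Theorem \ref{fixed}}

Fix $y$ and put $b(m)=w_h(x+m-y)$. Integration over the unit cube gives $\ex\,Dw_h(x+k-y-\mathbf Z)=\nabla b(k)$. By (\ref{parts}),
$$
\ex\big(U_c(\X)\mid\Y=y\big)=\sum_kc(k)\nabla b(k)=b(0)=w_h(x-y).
$$
Since $U_c$ is bounded, this gives the expectation. The terms of $U_c$ have disjoint supports, so
$$
\ex\,U_c(\X)^2=h^{-3d}\sum_kc(k)^2\int Dw(v)^2g(x+k-hv)dv=h^{-3d}\|Dw\|^2Q(p_{xh},c).
$$
This proves (\ref{varfixed}). The last term there is at most $h^d\|w\|_\infty^2$. Finally,
\begin{equation}\label{shift}
\|p_{x-u}-p_x\|_1\le2\Pr\big(\lceil\Y-x+u\rceil\ne\lceil\Y-x\rceil\big)\le2\sum_i\Pr\big({\rm dist}(Y_i-x_i,\Z)\le|u_i|\big).
\end{equation}
Each $Y_i$ modulo one has a density, so $\sup_x\|p_{xh}-p_x\|_1\to0$ as $h\to0$.\qed

\subsection{Proof of Lemma \ref{compare}}

The elements of $\C_1$ are the arrays $c=\sum_et_ec^e$ with $\sum_et_e=1$ and $|t_e|\le1$. For these $Q(p_x,c)=\sum_et_e^2F^e(x)$. As in BET, the Cauchy--Schwarz inequality shows that the minimum is $H(x)$. If $H(x)>0$ it is attained at $t_e=H(x)/F^e(x)$, and we call this minimizer $\bar c$. The same inequality applied to $\sum_e(-1)^ec(e)=1$ gives the lower bound on $V$. If $c\in\C$ and $M\ge\|c\|_\infty$, then $c\circ\pi_M\in\C_M$ by (\ref{clamp}). Since $Q(p_x,c\circ\pi_M)\to Q(p_x,c)$, we get $V_M(x)\to V(x)$. This proves (i).

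By Lemma \ref{invlem}, $\bar c$ is optimal in $\C$ if and only if, for each $i$, it is orthogonal in $L^2(p_x)$ to all bounded arrays not depending on $k_i$. This means that $\sum_{k_i}p_x(k)\bar c(k)=0$ for every value $l$ of the other coordinates, that is,
$$
\frac{\Pr(K_i\le0,\ \K_{-i}=l)}{F^{e}(x)}=\frac{\Pr(K_i>0,\ \K_{-i}=l)}{F^{e'}(x)} .
$$
Here $e_i=0$, $e_i'=1$, and $e_j=e_j'=I\{l_j>0\}$ for $j\ne i$. This is the condition in (ii).

Independence implies this condition. Conversely, suppose that $f>0$ almost everywhere and $V=H$ everywhere. Fix $x$, $i$ and $l,l'\in\Z^{d-1}$. Apply (ii) at $x+m$, where $m\in\Z^d$ has $m_i=0$ and $m_{-i}\ge l,l'$. This shows that $\Pr(Y_i\le x_i\mid\K_{-i})$ takes the same value at $l$ and at $l'$. So the event $\{Y_i\le x_i\}$ is independent of $\K_{-i}$, and hence of $\{\Y_{-i}\le x_{-i}\}$. As $x$ and $i$ are arbitrary, the coordinates are independent.\qed

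\subsection{Proof of Theorem \ref{main}}

Put $Q_n(x)=Q(p_{xh},\hat c)$ and $S_n=\sqrt{nh^{3d}}(\hat f_{nh}(x)-w_h*f(x))$. Given the pilot sample, Theorem \ref{fixed} shows that $S_n$ has mean zero and variance
\begin{equation}\label{condvar}
\sigma_n^2=\frac n{n-n_0}\Big(\|Dw\|^2Q_n(x)-h^{3d}(w_h*f(x))^2\Big).
\end{equation}
With Taylor's theorem this proves (i). It also shows that $nh^{3d}\,\Var\hat f_{nh}(x)=\ex\,\sigma_n^2$.

We next bound $Q_n(x)$ for $|x|_\infty\le M_n$. For $G\subset\Z^d$, the sum $\hat p(G)=\sum_{k\in G}\hat p(k)$ is an average of $n_0$ independent variables with mean $p_{xh}(G)$ and values in $[0,C_wh^{-d}]$, where $C_w=\|Dw\|_\infty^2/\|Dw\|^2$. So its variance is at most $C_wp_{xh}(G)/(n_0h^d)$. An array in $\C_{M_n}$ is bounded by $M_n$ and constant on each of the $(2M_n)^d$ fibers of $\pi_{M_n}$. Define
$$
\xi_n=2\sup_{c\in\C_{M_n}}|Q(\hat p,c)-Q(p_{xh},c)|.
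$$
Summing over the fibers and using the Cauchy--Schwarz inequality we get, for all $f$ and $x$,
\begin{equation}\label{rn}
\ex_f\,\xi_n\le r_n:=2M_n^2\Big(\frac{C_w(2M_n)^d}{n_0h^d}\Big)^{1/2}.
\end{equation}
Since $n_0h^d\ge\exp(M_n-1)/M_n$, we have $M_n^dr_n\to0$. By the definition of $\hat c$,
\begin{equation}\label{oracle}
Q_n(x)\le\min_{c\in\C_{M_n}}Q(p_{xh},c)+\xi_n .
\end{equation}
Let $f_0$ be a second density. Replacing $f$ by $f_0$ changes $p_{xh}$ by at most $\|f-f_0\|_1$ in $\ell^1$. So for $M\le M_n$,
\begin{equation}\label{uniform}
Q_n(x)\le V_M(x)+M^2\big(\|f-f_0\|_1+\delta_n\big)+\xi_n,
\end{equation}
where $V_M$ and $\delta_n=\sup_x\|p_{xh}-p_x\|_1=o(1)$ are computed from $f_0$. Take $f_0=f$, and let $n\to\infty$ and then $M\to\infty$. We get $\ex(Q_n(x)-V(x))_+\to0$, which proves (ii).

For (iii) we show that $Q_n(x)\ge V(x)-o(1)$, with a nonrandom remainder. Under (\ref{regular}), inequality (\ref{shift}) gives $Q_n(x)\ge V(x)-O(M_n^2h)$, and $M_n^2h\to0$. For $d\le2$ it suffices to prove the following claim: if probability distributions $q_n$ converge to $p_x$ in $\ell^1$, $c_n\in\C$, and $Q(q_n,c_n)\to v<\infty$, then $v\ge V(x)$.

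For $d=1$ the claim is clear, since $\inf_{\C}Q(q,\cdot)=q(\{k\le0\})\,q(\{k>0\})$. For $d=2$ write $c_n(i,j)=c^0(i,j)-a_n(i)+b_n(j)$. Consider the bipartite graph that joins row $i$ to column $j$ when $p_x(i,j)>0$. On each edge, $a_n(i)-b_n(j)$ is bounded in $n$. In each connected component, subtract from $a_n$ and $b_n$ the value at one chosen vertex. This leaves the differences on the edges unchanged, and it makes the value at each vertex bounded in $n$. Along a subsequence these values converge to limits $a(i)$ and $b(j)$. Fatou's lemma gives $Q(p_x,c^0-a+b)\le v$. Now let $a^t$ and $b^t$ be the truncations of $a$ and $b$ to $[-t,t]$. Then $c^0-a^t+b^t\in\C$. Also $|a^t(i)-b^t(j)|\le|a(i)-b(j)|$, and the right hand side is in $L^2(p_x)$. By dominated convergence, $V(x)\le\lim_{t\to\infty}Q(p_x,c^0-a^t+b^t)\le v$. This proves the claim.

We conclude that $\ex|Q_n(x)-V(x)|\to0$, and hence $\ex|\sigma_n^2-\sigma(x)^2|\to0$. This gives the limit of the variance. The last statement of (iii) follows from $|Q(\hat p,\hat c)-Q_n(x)|\le\xi_n$.

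Given the pilot sample, $S_n$ is a sum of independent centered terms bounded by $CM_n/\sqrt{nh^d}=o(1)$, where $C$ depends only on $w$. By Lindeberg's theorem, applied along subsequences,
\begin{equation}\label{clt}
\mbox{the L\'evy distance from the conditional law of $S_n$ to $N(0,\sigma_n^2)$ tends to zero,}
\end{equation}
uniformly over all $f$ and all pilot samples for which $\sigma_n$ stays below a fixed constant. Asymptotic normality follows.\qed

\subsection{Proof of Theorem \ref{efficient}}

The upper bound follows from (\ref{condvar}), (\ref{rn}) and (\ref{uniform}), by letting $n\to\infty$, $\delta\to0$ and $M\to\infty$, in this order.

For the lower bounds we perturb a density at many points $x+m$ at the same time. To make room for this we first add a little mass to $f_0$, which represents its tails on the boundary of a large box. Let $\mathcal B_M$ be the space of arrays supported in $B_M^\circ$.

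\begin{lem}\label{base}
There are nonnegative $\varphi_M\in C_c^\infty(\R^d)$ with the following properties. Put $\mu_M=\int\varphi_M$ and $f_M=(f_0+\varphi_M)/(1+\mu_M)$, and let $g_M$ be the corresponding density of $\X$.
\begin{itemize}
\item[(i)] As $M\to\infty$, $\varphi_M$ and each of its partial derivatives tend to zero in $L^1$ and in $L^\infty$. If $\int\Pi f_0<\infty$, then also $\int\Pi\varphi_M\to0$.
\item[(ii)] The density $f_M$ is bounded away from zero on $[-M-2,M+2]^d$.
\item[(iii)] For $x\in[0,1]^d$, the form
$$
J_x(b,b')=\sum_{k\in B_M}\frac{\nabla b(k)\nabla b'(k)}{g_M(x+k)}
$$
is an inner product on $\mathcal B_M$, and for each $m\in B_M^\circ$,
$$
\max\{b(m)^2:\ b\in\mathcal B_M,\ J_x(b,b)\le1\}\ge\frac{V(x+m)}{1+\mu_M}.
$$
\end{itemize}
\end{lem}

\noindent{\bf Proof}

Let $\Y$ have density $f_0$, and let $\bar\Y$ be the point of $[-M,M]^d$ nearest to $\Y$. Fix a nonnegative $\zeta\in C_c^\infty$ that equals one on $[-3,3]^d$, and define
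$$
\varphi_M(y)=\ex\big(\zeta(y-\bar\Y)\,I\{|\Y|_\infty\ge M-1\}\big)+2^{-M}\zeta(y/M).
$$
Property (ii) is immediate. Property (i) follows from $\Pr(|\Y|_\infty\ge M-1)\to0$ and $\int\Pi(y)\zeta(y-\bar\Y)dy\le C\,\Pi(\Y)$.

Let $x\in[0,1]^d$, $\K=\lceil\Y-x\rceil$ and $k\in B_M$. If $\K\notin B_M$ then $|\Y|_\infty\ge M-1$. If $\pi_M(\K)=k$ then $|k-\bar\Y|_\infty\le2$, so $\zeta(\cdot-\bar\Y)=1$ on the unit cube with upper corner $x+k$. Integrating $f_0+\varphi_M$ over this cube gives
\begin{equation}\label{dominate}
(1+\mu_M)g_M(x+k)\ge\Pr(\K=k)+\Pr(\K\notin B_M,\ \pi_M(\K)=k)=\Pr(\pi_M(\K)=k).
\end{equation}
The map $\nabla$ is injective on arrays with finite support, so $J_x$ is an inner product. Let $b^*\in\mathcal B_M$ represent the functional $b\mapsto b(m)$. The maximum in (iii) then equals $J_x(b^*,b^*)$. Put $c^*(k)=\nabla b^*(k)/g_M(x+k)$ for $k\in B_M$. Then $\sum_kc^*(k)\nabla b(k)=b(m)$ for all $b\in\mathcal B_M$. By (\ref{parts}) and (\ref{clamp}), the array $c=c^*\circ\pi_M$ satisfies $\Delta c=I_{\{m\}}$, so that $c(\cdot+m)\in\C$. By (\ref{dominate}),
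$$
V(x+m)\le Q(p_x,c)=\sum_{k\in B_M}\Pr(\pi_M(\K)=k)\,c^*(k)^2\le(1+\mu_M)J_x(b^*,b^*).
$$
\qed

\bigskip

For $x\in[0,1]^d$, $b\in\mathcal B_M$ and $\Psi\in C_c^\infty$ consider the perturbation
\begin{equation}\label{perturb}
u(y)=\sum_mb(m)\,(D\Psi)\Big(\frac{y-x-m}h\Big).
\end{equation}
It has integral zero, and its convolution with the density of $\mathbf Z$ is
$$
\tilde u(z)=h^d\sum_k\nabla b(k)\,\Psi\Big(\frac{z-x-k}h\Big).
$$
Let $u'$ be built in the same way from $x$, $b'$ and $\Psi'$. The density $g_M$ is uniformly continuous, and it is bounded away from zero near the points $x+k$, $k\in B_M$. So, as $h\to0$,
\begin{equation}\label{info}
h^{-3d}\int\frac{\tilde u\,\tilde u'}{g_M}\to J_x(b,b')\int\Psi\Psi',
\end{equation}
uniformly in $x\in[0,1]^d$ and in $b,b'$ from bounded sets. We write $\epsilon_n=(nh^{3d})^{-1/2}$.

Now we prove the lower bound. By translation we may take $x=0$. Fix $\delta$, and take $M$ so large that $\|f_M-f_0\|_1<\delta$. Choose $b$ with $J_0(b,b)\le1$ and $b(0)^2\ge V(0)/(1+\mu_M)$, and choose $\Psi$ with $\|\Psi\|=1$. Put $f_\theta=f_M+\theta\epsilon_nu$. Given $\eta>0$, let $\theta$ have a smooth prior density with compact support and Fisher information at most $\eta$.

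Since $\epsilon_n\to0$, for large $n$ every $f_\theta$ is a density within distance $\delta$ of $f_0$. By (\ref{info}) the Fisher information of the sample is eventually at most $1+\eta$. By partial integration,
$$
w_h*f_\theta(0)=w_h*f_M(0)+\theta\epsilon_nb(0)\int Dw(-v)\Psi(v)dv .
$$
So by Lemma \ref{vantrees}, for large $n$, the normalized maximal risk of every estimator is at least
$$
\frac{V(0)}{(1+\mu_M)(1+2\eta)}\Big(\int Dw(-v)\Psi(v)dv\Big)^2 .
$$
Take the supremum over $\Psi$, and let $\eta\to0$ and $M\to\infty$.\qed

\subsection{Proof of Theorem \ref{interval}}

Let $\mathcal K$ be the set of $w\in C_c^\infty$ with $\int wq=q(0)$ for all polynomials $q$ of degree less than $s$. Let $\mathcal R$ be the set of $\rho\in C^{s-1}(\R^d)$ whose derivatives of order $0,\ldots,s-1$ vanish at the origin, and which satisfy $|\partial_v^s\rho|\le1$ in the sense of distributions for all unit vectors $v$. This set is convex and symmetric. By polarization and the Arzel\`a--Ascoli theorem it is compact for locally uniform convergence. Put $\beta(w)=\max_{\rho\in\mathcal R}\int w\rho$.

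\begin{lem}\label{dual}
We have $\kappa=\inf_{w\in\mathcal K}\big(\beta(w)+\|Dw\|\big)$, and $0<\kappa<\infty$.
\end{lem}

\noindent{\bf Proof}

Call the infimum $\kappa'$. Clearly $\kappa>0$ and $\kappa'<\infty$. Define
$$
\Lambda(w;\rho,\Psi)=(-1)^d\int\Psi\,Dw-\int w\rho .
$$
If $\Psi$ is as in the definition of $\kappa$, and $\rho\in\mathcal R$ is the Taylor remainder of $D\Psi$, then $D\Psi(0)=\Lambda(w;\rho,\Psi)\le\|Dw\|+\beta(w)$ for all $w\in\mathcal K$. So $\kappa\le\kappa'$.

For the converse let $\rho$ range over $\mathcal R$, and $\Psi$ over the unit ball of $L^2$ with its weak topology. The maximum of $\Lambda$ over this compact convex set is $\beta(w)+\|Dw\|$. By the minimax theorem of Sion (1958), infimum and maximum may be interchanged for a function that is affine and continuous in each of two arguments, if both range over convex sets and the maximum is over a compact one. So there is one pair $(\rho,\Psi)$ with $\Lambda(w;\rho,\Psi)\ge\kappa'$ for all $w\in\mathcal K$.

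A linear functional that is bounded below on the affine set $\mathcal K$ is constant there. Hence the distribution $D\Psi-\rho$ annihilates all test functions whose moments of order less than $s$ vanish. It is therefore a polynomial $q$ of degree less than $s$, and $q(0)=\Lambda(w;\rho,\Psi)\ge\kappa'$. So $D\Psi=q+\rho$ is continuous, $D\Psi(0)\ge\kappa'$, and $|\partial_v^sD\Psi|\le1$.

Convolve $\Psi$ with a smooth probability density of small support. This preserves both constraints and changes $D\Psi(0)$ arbitrarily little. All derivatives of the new function vanish at infinity, being convolutions of two $L^2$ functions. So multiplication by a smooth cutoff on a large scale changes any finite number of derivatives uniformly little. After multiplication by a constant close to one, the result is admissible in the definition of $\kappa$. Thus $\kappa\ge\kappa'$.\qed

\bigskip

\noindent{\em Upper bound.} Take $w\in\mathcal K$ and $V(x)<V''<V'$, and define $h$ by
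\begin{equation}\label{bandwidth}
Lh^s=z_\alpha\sqrt{V'}\,\epsilon_n,\quad\mbox{so that}\quad Lh^s=L^{3d/(2s+3d)}\big(z_\alpha^2V'/n\big)^{s/(2s+3d)}.
\end{equation}
For $f\in\mathcal F_\delta$, with Taylor polynomial $q$ of degree $s-1$ at $x$, the bias of $\hat f_{nh}(x)$ equals $Lh^s\int w\rho_{f,h}$, where $\rho_{f,h}(v)=(f-q)(x-hv)/(Lh^s)$. As $h\to0$, every sequence of such functions has a subsequence that converges locally uniformly to an element of $\mathcal R$. So the absolute bias is at most $Lh^s(\beta(w)+o(1))$, uniformly in $f$.

If $\delta$ is small, then by (\ref{condvar}), (\ref{rn}) and (\ref{uniform}) we have $\sigma_n^2\le V''\|Dw\|^2$ with probability tending to one, uniformly on $\mathcal F_\delta$. Take $\ell=Lh^s(\beta(w)+\|Dw\|)$. By (\ref{clt}) each of the two error probabilities is at most
$$
\Pr\nolimits_f\Big(\pm S_n>z_\alpha\sqrt{V'}\,(\|Dw\|-o(1))\Big)\le1-\Phi\big(z_\alpha\sqrt{V'/V''}\big)+o(1),
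$$
uniformly in $f$. This is less than $\alpha$ for large $n$. Now let $V'\downarrow V(x)$ and apply Lemma \ref{dual}.

\medskip

\noindent{\em Lower bound.} We may assume that $x=0$ and $V(0)>0$. Fix $\delta$ and $0<V'<V(0)$. By Lemma \ref{base}, for large $M$ we have $\|f_M-f_0\|_1<\delta$ and $[f_M]_N<L$, and there is $b\in\mathcal B_M$ with $b(0)=\sqrt{V'}$ and $J_0(b,b)<1$.

We first make $f_M$ a polynomial near the origin. Let $q$ be its Taylor polynomial of degree $s-1$ at the origin. Take a smooth $\chi:\R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. For small $\eta>0$ put $\chi_\eta(y)=\chi(\log|y|/\log\eta)$. This function is one for $|y|\le\eta^2$ and zero for $|y|\ge\eta$. Its derivatives of order $j\ge1$ are $O(|y|^{-j}/|\log\eta|)$, while the derivatives of order $s-j$ of $f_M-q$ are $O(|y|^j)$. By the Leibniz rule,
$$
[f_M-\chi_\eta(f_M-q)]_N\le[f_M]_N+O(1/|\log\eta|).
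$$
Let $f^*$ be $f_M-\chi_\eta(f_M-q)$ divided by its integral. For small $\eta$ it is a density with property (ii) of Lemma \ref{base}, and $\|f^*-f_M\|_1\to0$ as $\eta\to0$. So we can fix $\eta$ such that the three strict inequalities above remain true with $f^*$ in place of $f_M$. From now on $J_0$ and (\ref{info}) refer to $f^*$.

Define $h$ by (\ref{bandwidth}). Let $\Psi$ be as in the definition of $\kappa$, with $D\Psi(0)>0$, and put $f_\pm=f^*\pm z_\alpha\epsilon_nu$, with $u$ from (\ref{perturb}). For large $n$ only the term $m=0$ of $u$ meets $N$. It contributes $\pm Lh^s(D\Psi)(y/h)$, and this is supported in the ball where $f^*$ is a polynomial of degree less than $s$. Therefore $f_\pm\in\mathcal F_\delta$ for large $n$, and
$$
f_+(0)-f_-(0)=2Lh^sD\Psi(0).
$$
Write the ratio of the two observation densities as $g_+/g_-=1+t_n$. Then $\sup|t_n|\to0$ and $\ex_-t_n(\X)=0$. By (\ref{info}),
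$$
n\,\ex_-t_n(\X)^2\to\varsigma^2:=4z_\alpha^2J_0(b,b)\|\Psi\|^2<4z_\alpha^2 .
$$
So under $f_-$ the log likelihood ratio of the sample converges to $N(-\varsigma^2/2,\varsigma^2)$. By the Neyman--Pearson lemma, the smallest sum of error probabilities for testing $f_-$ against $f_+$ tends to $2\Phi(-\varsigma/2)>2\alpha$. Suppose that some $\ell<Lh^sD\Psi(0)$ were admissible. Comparing $T_n$ with $f^*(0)$ would then give a test with both errors at most $\alpha$. Hence $\ell_n(\delta)\ge Lh^sD\Psi(0)$ for large $n$. Take the supremum over $\Psi$ and let $V'\uparrow V(0)$.\qed

\subsection{Proof of Theorem \ref{pinsker}}

The function $V$ is an infimum of continuous functions, so it is measurable. By Lemma \ref{compare}(i) it is positive at every Lebesgue point where $f_0>0$. Hence $\mathcal V>0$. Let $e_i=I\{x_i>0\}$. For any $f$, both $Q(p_x,c^e)$ and $Q(p_{xh},c^e)$ are at most
\begin{equation}\label{tail}
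\Pr\nolimits_f\big(|x_i|\le1+|Y_i|,\ i=1,\ldots,d\big).
\end{equation}
The integral of (\ref{tail}) over $|x|_\infty>R$ is at most $2^d\int_{|y|_\infty>R-1}\Pi f$. In particular $\mathcal V<\infty$.

Throughout, $h=n^{-1/(2s+3d)}$, so that $\epsilon_n=h^s$. Let $\nu$ be the measure with density $(2\pi)^{-d}\omega_1^2\cdots\omega_d^2$. It gives mass $\tau_dr^{3d}$ to the ball of radius $r$. Define $\Omega=\Omega(\mathcal V,L)$ and $\lambda^*$ by
\begin{equation}\label{omega}
\lambda^*(\omega)=\big((\Omega/|\omega|)^s-1\big)_+,\qquad \mathcal V\int|\omega|^{2s}\lambda^*\,d\nu=L^2,
\end{equation}
and put $\phi^*(\omega)=\lambda^*/(1+\lambda^*)=(1-|\omega/\Omega|^s)_+$. Polar coordinates give
$$
\int|\omega|^{2s}\lambda^*d\nu=\frac{3ds\,\tau_d\,\Omega^{2s+3d}}{(s+3d)(2s+3d)},\qquad \int\phi^*d\nu=\frac{s\,\tau_d\,\Omega^{3d}}{s+3d}.
$$
Since $|\omega/\Omega|^{2s}\lambda^*=\phi^*(1-\phi^*)$, it follows that
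\begin{equation}\label{constant}
L^2\Omega^{-2s}+\mathcal V\int(\phi^*)^2d\nu=\mathcal V\int\phi^*d\nu=\mathcal P(\mathcal V,L).
\end{equation}

\medskip

\noindent{\em Upper bound.} Fix $R$ and $M$. For $|x|_\infty\le R$ we use (\ref{uniform}). For $R<|x|_\infty\le M_n$ we use (\ref{oracle}) and (\ref{tail}), and for $|x|_\infty>M_n$ we use (\ref{tail}) alone. For $f\in\mathcal S_\delta$ and large $n$ this gives
\begin{align*}
\int\ex_fQ_n(x)dx\le{}&\int_{[-R,R]^d}V_M+(2R)^dM^2(\delta+\delta_n)+(2M_n)^dr_n\\
&+2^d\Big(\delta+\int_{|y|_\infty>R-1}\Pi f_0\Big).
\end{align*}
Let $n\to\infty$, $\delta\to0$, $M\to\infty$ and $R\to\infty$, in this order. The right hand side tends to $\mathcal V$. So by (\ref{condvar}) the integrated variance, divided by $h^{2s}$, is in the limit at most $\mathcal V\|Dw\|^2=\mathcal V\int|\phi_w|^2d\nu$.

Suppose that the moments of $w$ of orders $1,\ldots,\lceil s\rceil$ vanish, and put $\gamma(w)=\sup_{\omega\ne0}|1-\phi_w(\omega)|/|\omega|^s$. Plancherel's theorem and dominated convergence give $\|w_h*f_0-f_0\|=o(h^s)$. Hence $\|w_h*f-f\|\le h^s(L\gamma(w)+o(1))$, uniformly on $\mathcal S_\delta$. The limiting normalized risk is thus at most
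\begin{equation}\label{riskw}
L^2\gamma(w)^2+\mathcal V\int|\phi_w|^2d\nu .
\end{equation}
For $\phi_w=\phi^*$ this equals (\ref{constant}), so it remains to approximate $\phi^*$ by the transform of an admissible kernel.

Take a smooth $\vartheta$ with $0\le\vartheta(t)\le\min(t,1)$ for $t\ge0$, which is zero near the origin, one for $t\ge2$, and uniformly close to $\min(t,1)$. The Schwartz function with Fourier transform $1-\vartheta(|\omega/\Omega|^s)$ has integral one and vanishing higher moments. For this function (\ref{riskw}) exceeds (\ref{constant}) by arbitrarily little. Cut it off smoothly on a large scale, and restore its moments up to order $\lceil s\rceil$ by adding small multiples of finitely many fixed $C_c^\infty$ functions. The resulting kernels satisfy Condition $W$ and converge to the original function in the Schwartz topology. Their transforms differ from the original one by $o(1)\min(1,|\omega|^{\lceil s\rceil+1})$. So both terms of (\ref{riskw}) converge, which proves the upper bound.

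\medskip

\noindent{\em Lower bound.} Fix $\delta$ and $0<L'<L$. By Lemma \ref{base}, for large $M$ we have $\|f_M-f_0\|_s<L-L'$ and $\int\Pi|f_M-f_0|<\delta$. For $x\in[0,1]^d$ let $(b_{xl})_l$ be a basis of $\mathcal B_M$ that is orthonormal for $J_x$. Then
$$
t(x):=\sum_l\sum_mb_{xl}(m)^2=\sum_{m\in B_M^\circ}\max\{b(m)^2:\ J_x(b,b)\le1\}
$$
is continuous in $x$. By Lemma \ref{base}(iii), the numbers $\mathcal V_M=\int_{[0,1]^d}t$ satisfy $\liminf_M\mathcal V_M\ge\mathcal V$. It therefore suffices to prove the lower bound $\mathcal P(\mathcal V_M,L')$. From now on $\Omega$, $\lambda^*$ and $\phi^*$ refer to the pair $(\mathcal V_M,L')$.

Fix $\eta>0$ and put $\lambda=\min(\lambda^*,1/\eta)$. Take $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$, and a large number $A$. For $\omega\in(2\pi/A)\Z^d$ define
$$
\Psi_\omega(v)=A^{-d/2}\chi(v/A)\big(\cos(\omega\cdot v)+\sin(\omega\cdot v)\big).
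$$
Without the factor $\chi$ these functions are orthonormal on $[0,A]^d$. So their Gram matrix is at most the identity. For $a\in\{0,s\}$ the parallelogram law gives
$$
\|D\Psi_\omega\|_a^2+\|D\Psi_{-\omega}\|_a^2=\frac2{(2\pi)^d}\int|\omega+\xi/A|^{2a}\prod_i(\omega_i+\xi_i/A)^2\,|\phi_\chi(\xi)|^2d\xi .
$$
Hence, for every even continuous function $\psi$ with compact support,
\begin{equation}\label{riemann}
\Sigma_a(\psi):=A^{-d}\sum_\omega\psi(\omega)\|D\Psi_\omega\|_a^2\to\|\chi\|^2\int|\omega|^{2a}\psi\,d\nu\qquad\mbox{as }A\to\infty .
\end{equation}
Since $\|\chi\|<1$, by (\ref{omega}) we may assume that $\mathcal V_M\Sigma_s(\lambda)<L'^2$.

Let $x_j$ run through the points of $Ah\Z^d$ with $x_j+[0,Ah]^d\subset[0,1]^d$. For each index $\iota=(j,l,\omega)$ with $\lambda(\omega)>0$, let $u_\iota$ be the function (\ref{perturb}) built from $x_j$, $b_{x_jl}$ and $\Psi_\omega$. Put
$$
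f_\theta=f_M+h^s\sum_\iota\theta_\iota u_\iota .
$$
Let the variables $\theta_\iota/\sqrt{\lambda(\omega)}$ be independent, with a common smooth symmetric density that has compact support, variance one and Fisher information at most $1+\eta$. A smooth truncation of the normal density, rescaled, has these properties.

For different $j$ the $u_\iota$ have disjoint supports, and so have the $\tilde u_\iota$. The number of indices with a given $j$ does not depend on $n$. Hence $f_\theta-f_M$ is uniformly $O(h^s)$ and supported in $[-M,M]^d$. For large $n$, every $f_\theta$ is therefore a density with $\int\Pi|f_\theta-f_0|\le\delta$. The Fisher information matrix of the sample is block diagonal in $j$. By (\ref{info}) it is at most $1+\eta$ times the identity for large $n$.

By the Riemann--Lebesgue lemma the cross terms between different $m$ in $\|u_\iota\|_a^2$ are negligible. So, uniformly in $\iota$,
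$$
\|u_\iota\|_a^2=h^{d-2a}\Big(\|D\Psi_\omega\|_a^2\sum_mb_{x_jl}(m)^2+o(1)\Big).
$$
Since $(Ah)^d\sum_jt(x_j)\to\mathcal V_M$, we obtain, as $n\to\infty$,
\begin{equation}\label{sums}
h^{2a}\sum_\iota\psi(\omega)\|u_\iota\|_a^2\to\mathcal V_M\Sigma_a(\psi),\qquad a\in\{0,s\}.
\end{equation}

Next we check the Sobolev constraint. Write $\|f_\theta-f_M\|_s^2=\theta^TG\theta$. By (\ref{sums}) its prior mean tends to $\mathcal V_M\Sigma_s(\lambda)<L'^2$. For integers $a\ge0$, disjointness of the supports gives $\|\sum_\iota\theta_\iota u_\iota\|_a^2\le Ch^{d-2a}|\theta|^2$ for all vectors $\theta$. By H\"older's inequality the same holds for $a=s$. So $G$ has operator norm $O(h^d)$ and dimension $O(h^{-d})$. The $\theta_\iota$ are independent, centered and bounded, so $\Var(\theta^TG\theta)\le C\,{\rm tr}\,G^2=O(h^d)$. It follows that $f_\theta\in\mathcal S_\delta$ with prior probability tending to one.

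Let $\Theta$ be the smallest box that contains the support of the prior. Projecting an estimator on the compact convex set $\{f_\theta:\theta\in\Theta\}$ in $L^2$ does not increase its loss at any $f_\theta$, and it makes this loss $O(h^{2s})$. So the minimax risk over $\mathcal S_\delta$ is at least the Bayes risk minus $o(h^{2s})$. Apply Lemma \ref{vantrees} to $f_\theta(y)-f_M(y)$ and integrate over $y$. By (\ref{sums}) the Bayes risk is at least
$$
\frac{h^{2s}}{1+\eta}\sum_\iota\frac{\lambda(\omega)}{1+\lambda(\omega)}\|u_\iota\|^2
=\frac{h^{2s}}{1+\eta}\Big(\mathcal V_M\Sigma_0\Big(\frac\lambda{1+\lambda}\Big)+o(1)\Big).
$$
Finally let $A\to\infty$, $\|\chi\|\to1$ and $\eta\to0$. By (\ref{riemann}) and (\ref{constant}) the coefficient of $h^{2s}$ tends to $\mathcal V_M\int\phi^*d\nu=\mathcal P(\mathcal V_M,L')$.\qed

\subsection{The van Trees inequality}

We have used the following form of a known inequality, see Gill and Levit (1995).

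\begin{lem}\label{vantrees}
Let $\theta$ have finitely many independent coordinates, with smooth compactly supported densities and finite Fisher informations $I_i$. Given $\theta$, let the observations be independent with a density $g_\theta$ that is affine in $\theta$. Suppose that, on a box containing the support of the prior, the ratio of $g_\theta$ to a fixed density lies between two positive constants, and the Fisher information matrix of the sample is at most $J$ times the identity. Then for every statistic $T$ and every vector $a$,
$$
\ex(T-a\cdot\theta)^2\ge\sum_i\frac{a_i^2}{J+I_i}.
$$
\end{lem}

\noindent{\bf Proof}

We may assume that the left hand side is finite. Let $S_i$ be the derivative with respect to $\theta_i$ of the logarithm of the joint density of $\theta$ and the sample. Partial integration gives $\ex\,(T-a\cdot\theta)S_i=a_i$. The scores of the prior and of the sample are uncorrelated, so the matrix $(\ex\,S_iS_j)$ is at most ${\rm diag}(J+I_i)$. Now apply the Cauchy--Schwarz inequality to $T-a\cdot\theta$ and $\sum_ia_iS_i/(J+I_i)$.\qed

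\end{document}
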